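# Brownian bridge critical values for the constant correlation test are conservative at small levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the level of Wied's test for a constant correlation matrix in finite samples and under heavy tails. Our main result concerns arbitrary vectors in $\mathbb R^d$ with sum zero and identity scatter matrix, added in random order. Beyond a threshold that depends only on $d$, the largest $\ell_1$-norm of their partial sums has a tail no larger than that of the Brownian bridge. There is no constant factor and no remainder. Hence the score form of the test keeps every sufficiently small level, for all sample sizes and all exchangeable data, without moment conditions. At any other fixed level, it overrejects by at most a constant times the expected sample kurtosis of the scores divided by the sample size. The original bootstrap test keeps small levels asymptotically for i.i.d. data with $8/3$ moments and nondegenerate scores, which includes the $t_3$-distribution. We do not compute the threshold.

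## 1. Introduction

Fluctuation tests compare successive estimates of a parameter with the full-sample estimate and take their critical values from a Brownian bridge. Wied, Krämer and Dehling (2012) construct such a test for one correlation, and Wied (2017) for a correlation matrix. The justification is a limit theorem that needs more than four moments, which is doubtful for returns. Wied (2017) names this as a main drawback. He also reports simulations suggesting that the test still works under the $t_3$-distribution, where his theory does not apply.

A better invariance principle cannot settle this question. For summands in the domain of attraction of a non-normal stable law, the studentized CUSUM process has a non-Gaussian limit that depends on the tails (Aue, Berkes and Horváth, 2008). The usual response is to change the test, by trimming (Berkes, Horváth and Schauer, 2011), by permutation critical values (Aue et al., 2008; Cavaliere and Georgiev, 2020), or by using a rank correlation (Dehling et al., 2017).

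We keep the Brownian bridge critical values and show that, at small levels, the Brownian bridge is the least favorable case. Its tail dominates the permutation distribution of the standardized multivariate CUSUM statistic for every data set. The range of levels depends only on the dimension.

The closest earlier results are one-dimensional and have special weights. Massart (1990) bounds the tail of the one-sample Kolmogorov–Smirnov statistic by $2e^{-2x^2}$; see also Reeve (2024). Wei and Dudley (2011) study this bound for two samples, that is, for randomly ordered numbers taking two values. For general weights, Marcus and Zinn (1984) give a maximal inequality with a smaller exponent, while Barber (2024) and Lee and Kim (2026) treat a single exchangeable sum. Our inequality allows arbitrary vectors, and its right-hand side is the exact Brownian probability. Its statistical role resembles that of the theorem of Bakirov and Székely (2006) on the $t$-test at small levels.

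The proof constructs a supermartingale from the first four power sums of the vectors that have not yet been drawn. Correcting a Brownian crossing probability for skewness is an idea from sequential analysis (Siegmund, 1985). Comparing a killed walk with harmonic functions of a cone is familiar from Denisov and Wachtel (2015). Here we must determine the sign of the error when the first-order correction vanishes, uniformly over all populations.

Section 2 contains the test and the inequality, Section 3 the finite sample consequences, Section 4 the heavy-tailed case and Section 5 a conclusion. The proofs are in the appendix.

## 2. The Fluctuation Test

Let $\mathbf X_1,\dots,\mathbf X_T$ be $p$-variate observations and $d=p(p-1)/2$. Let $\hat\rho_k\in\mathbb R^d$ contain the pairwise sample correlations of the first $k$ observations, with undefined entries set to zero. We write $|\cdot|$ for the Euclidean norm and use symmetric matrix roots. Wied's statistic is
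$$A_T=\max_{2\le k\le T}\frac{k}{\sqrt T}\big\|\hat E^{-1/2}(\hat\rho_k-\hat\rho_T)\big\|_1 .$$
Here $\hat E$ is the empirical covariance matrix of $n_B$ bootstrap copies of $\sqrt T\hat\rho_T$. Each copy uses $\lfloor T/l\rfloor$ blocks drawn with replacement from the $T-l+1$ blocks of length $l$.

Let $B$ be a vector of $d$ independent standard Brownian bridges, and define $q_\alpha$ by $\mathsf P(\sup_t\|B(t)\|_1\ge q_\alpha)=\alpha$. The test rejects if $A_T>q_\alpha$.

The score form of the test replaces the successive correlations by their linearization. Let $\hat Z_{i,t}$ be $X_{i,t}$ standardized by the sample mean and sample variance (with divisor $T$). Put
$$\hat\psi_t=\Big(\hat Z_{i,t}\hat Z_{j,t}-\tfrac12\hat\rho^{ij}_T(\hat Z_{i,t}^2+\hat Z_{j,t}^2)\Big)_{i<j},\qquad \hat M=\sum_{t=1}^T\hat\psi_t\hat\psi_t',$$
$$L_T=\max_{k\le T}\Big\|\hat M^{-1/2}\sum_{t\le k}\hat\psi_t\Big\|_1 .$$
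Statistics are set to zero if a required inverse does not exist. The vectors $\hat M^{-1/2}\hat\psi_t$ satisfy the following condition by construction.

**Assumption 1.** The vectors $a_1,\dots,a_n\in\mathbb R^d$ satisfy $\sum_ja_j=0$ and $\sum_ja_ja_j'=I$.

**Assumption 2.** $\|z\|_\Theta=\max_{\theta\in\Theta}\theta'z$, where $\Theta=-\Theta$ is a finite set of unit vectors that spans $\mathbb R^d$.

The choice $\Theta=d^{-1/2}\{-1,1\}^d$ gives $\|z\|_1/\sqrt d$. The maximum norm is also covered.

Let $\pi$ be a uniform random permutation, $S_k=\sum_{i\le k}a_{\pi(i)}$ and $\Lambda=\sum_j|a_j|^4$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) There are $x_0,c>0$, depending only on $\Theta$, such that for all $x\ge x_0$,*
$$\mathsf P\Big(\max_k\|S_k\|_\Theta\ge x\Big)\le\big(1-c\min\{1,x^4\Lambda\}\big)\,\mathsf P\Big(\sup_t\|B(t)\|_\Theta\ge x\Big).$$

*(b) For each $x_1>0$ there is $C$, depending only on $\Theta$ and $x_1$, such that for all $x\ge x_1$,*
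$$\mathsf P\Big(\max_k\|S_k\|_\Theta\ge x\Big)\le\mathsf P\Big(\sup_t\|B(t)\|_\Theta\ge x\Big)+C\Lambda .$$

A threshold in (a) is necessary. Take $d=1$ and three copies each of $\pm6^{-1/2}$. At $x=\sqrt{3/2}$ the left side is $0.1$, while the Brownian probability is less than $2e^{-3}<0.1$.

The order $\Lambda$ in (b) cannot be improved in general. Take $n/2$ copies each of $\pm n^{-1/2}$, with $n$ an even square, and $x=1$. The reflection principle and Stirling's formula give an excess asymptotic to
$$\frac2n\sum_{j\ge1}(-1)^{j-1}e^{-2j^2}\Big(2j^2-\frac43j^4\Big)\approx0.19\,\Lambda .$$

## 3. Finite Sample Level

Let $\alpha_0=\mathsf P(\sup_t\|B(t)\|_1\ge\sqrt d\,x_0)$, with $x_0$ taken for the $\ell_1$-norm. This number is positive and depends only on $p$. The multivariate sample kurtosis of the scores is $\hat K_T=T\sum_t(\hat\psi_t'\hat M^{-1}\hat\psi_t)^2$.

**Theorem 2.** *If $\mathbf X_1,\dots,\mathbf X_T$ are exchangeable, then for every $T$,*
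$$\mathsf P(L_T>q_\alpha)\le\alpha\qquad\text{for all }\alpha\le\alpha_0 .$$
*For every $\alpha\in(0,1)$ we have $\mathsf P(L_T>q_\alpha)\le\alpha+C(p,\alpha)\,\mathsf E\hat K_T/T$.*

No moments, symmetry or continuity are required. The second bound has no skewness term of order $T^{-1/2}$, even for lattice data.

Serial dependence can be handled by blocking. Retain $m$ blocks of equal length, separated by gaps of $g$ observations. Compute the scores from the retained observations. Define $L_T^{\rm bl}$ like $L_T$, with the $m$ block sums of the scores in place of the $\hat\psi_t$.

**Corollary 1.** *If $(\mathbf X_t)$ is strictly stationary with $\beta$-mixing coefficients $\beta(\cdot)$, then for $\alpha\le\alpha_0$,*
$$\mathsf P(L_T^{\rm bl}>q_\alpha)\le\alpha+(m-1)\beta(g+1).$$

## 4. Application to Heavy-Tailed Returns

We return to the original statistic $A_T$. Let $\psi_t$ be defined like $\hat\psi_t$, but with the population means, variances and correlations.

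**Assumption 3.** The $\mathbf X_t$ are i.i.d. with positive variances and $\mathsf E|\mathbf X_t|^{8/3}<\infty$. No nontrivial linear combination of the components of $\psi_t$ vanishes almost surely.

**Assumption 4.** $l=o(T)$ and $n_B\to\infty$.

The last part of Assumption 3 holds whenever $\mathbf X_t$ has a density. We impose no moment condition on the bootstrap distribution, such as Assumption 6 of Wied (2017).

**Theorem 3.** *Under Assumptions 3 and 4, $A_T-L_T\to_p0$, and for every $\alpha<\alpha_0$,*
$$\limsup_{T\to\infty}\mathsf P(A_T>q_\alpha)\le\alpha .$$
*The inequality is strict for nonsingular multivariate $t_\nu$-distributions with $8/3<\nu<4$.*

For i.i.d. $t_3$ returns and small levels, the test is therefore asymptotically valid, but its rejection probability does not converge to the nominal level. Unlike Theorem 2, this statement leaves room for the finite sample overrejection of $A_T$ seen in Wied's simulations.

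## 5. Conclusion

At small levels, Brownian bridge critical values are valid for the score form of the correlation test under every exchangeable law. They are asymptotically valid for the original test under independence and $8/3$ moments. Theorem 1 does not refer to correlations, so it applies equally to other CUSUM tests with centered, permutation-equivariant scores.

The proof gives no useful numerical value of $\alpha_0$, and we have not shown that $\alpha_0\ge0.05$. It does not cover the Euclidean norm for $d\ge2$. It also leaves open the behavior of $A_T$ under heavy tails combined with serial dependence.

## A. Appendix

In A.1–A.3 we divide the $a_j$ by $x$, so that the level to be crossed is $1$. We use the notation
$$N=x^2,\qquad v_0=1/N,\qquad \sum_ja_ja_j'=v_0I,\qquad \mu=\sum_j|a_j|^4,\qquad \Gamma=N^4\mu=x^4\Lambda .$$
Fix $\bar v\ge1$ with $v_0\le\bar v$. Positive constants $c,C$ may change from line to line and depend at most on $\Theta$ and $\bar v$.

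The *state* after $k$ steps is the set $J_k$ of indices not yet drawn. For a function $f$ of the state, put
$$\mathcal Lf(J)=\sum_{j\in J}\big(f(J\setminus j)-f(J)\big).$$
The conditional mean of the next increment of $f$ is $\mathcal Lf(J)/|J|$. We generate the order by sorting independent uniform variables $U_j$.

### A.1. One direction

In this subsection the $a_j$ are real with $\sum a_j^2=v_0$. They need not sum to zero unless stated. Put
$$\xi(t)=\sum_ja_j(1\{U_j\le t\}-t),\qquad b_j=Na_j,\qquad\tilde\Gamma=\sum_j\min(b_j^2,b_j^4).$$
If $\sum a_j=0$, the values of $\xi$ are the $S_k$. The process $\xi(t)/(1-t)$ is a martingale. Reversing time has the same effect in law as changing the sign of all weights.

**Lemma 1.** *(a) For $0\le u\le1/2$, with absolute constants,*
$$\mathsf P\Big(\sup_{|t-1/2|\ge u}\xi(t)\ge1\Big)\le C\exp(-2N-cNu^2-c\tilde\Gamma).$$
*(b) If $\ell\le1/2$ and $\max|a_j|\le\ell v_0$, then $\mathsf P(\sup_{t\ge1-\ell}\xi(t)\ge1)\le e^{-N/(16\ell)}$.*

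*Proof.* (a) Since $\tilde\Gamma\le N$, we may assume $N\ge1$. With $\lambda=\log(t/(1-t))$, Taylor's formula gives
$$\log\mathsf Ee^{w(1\{U_1\le t\}-t)}=\frac{w^2}8-\frac{w^2}4\int_0^1(1-s)\tanh^2\frac{\lambda+sw}2\,ds .$$
We have $|\lambda+sw|\ge c(|\lambda|+|w|)$ on a subinterval of $[0,1/2]$ of length $c$. So the right side is at most $w^2/8-cw^2(t-\frac12)^2-c\min(w^2,w^4)$. Hence
$$\mathsf Ee^{4N\xi(t)}\le\exp\big(2N-cN(t-\tfrac12)^2-c\tilde\Gamma\big).$$

We recover the missing factor in Chernoff's bound by tilting the law with $e^{4N\xi(t)}$, as in Talagrand (1995). Suppose $|t-\frac12|\le\frac14$ and $\tilde\Gamma\le N/2$. Then the summands of $N\xi(t)$ with $|b_j|\le1$ have total tilted variance at least $cN$. By the Berry–Esseen theorem, $N\xi(t)$ falls in any unit interval with tilted probability at most $CN^{-1/2}$. Summing over unit intervals,
$$\mathsf P(N\xi(t)\ge N-2)\le CN^{-1/2}\exp\big(-2N-cN(t-\tfrac12)^2-c\tilde\Gamma\big).\tag{1}$$
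In the other cases Chernoff's bound gives (1) after halving $c$.

Let $\tau$ be the first time $N\xi$ exceeds $N-\frac12$. Suppose $\tau\le\frac12$ and $0\le s\le1/(4N)$. Given the past, $N\xi(\tau+s)$ has mean at least $N-1$ and variance at most $\frac12$. It is therefore at least $N-2$ with probability at least $\frac12$, and
$$\mathsf P(\tau\le\tfrac12-u)\le8N\int_0^{1/2-u+1/(4N)}\mathsf P(N\xi(t)\ge N-2)\,dt .$$
Insert (1), and reverse time for $t\ge\frac12+u$.

(b) Reverse time and apply Doob's inequality to $\exp(\lambda\xi(t)/(1-t))$ on $[0,\ell]$, with $\lambda=N/(8\ell)$. Since $e^w-1-w\le w^2$ for $|w|\le1$, the probability is at most $\exp(-\lambda+4\ell\lambda^2v_0)$. ∎

Now let $\sum a_j=0$. For a state $J$ put $p_i=\sum_{j\in J}a_j^i$, $v=p_2$ and $y=1+p_1$. Thus $y$ is the distance from the current partial sum to the level. Define
$$f_1=\tfrac43y(1-y),\qquad f_2=\tfrac23y(1-4y+y^2),\qquad f_3=\tfrac89y(-2+5y-2y^2),$$
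$$w(y,v)=\frac{f_1}{v^3}+\frac{2y}{3v^2},\qquad F=-\frac{2y}v+p_3w(y,v)+\frac{p_4f_2}{v^4}+\frac{p_3^2f_3}{v^5}+\frac{\Gamma v}{9v_0}.$$
Write $\varepsilon=\max_j|a_j|/v$, $\pi_3=p_3/v^2$, $\pi_4=p_4/v^3$ and $\omega=\mu v^2/(9v_0^5)$. Then $\pi_3^2\le\pi_4\le\varepsilon^2$ and $\omega\le\varepsilon^2$.

The last term of $F$ is nonnegative and all others contain the factor $y$. Therefore
$$F\ge|y|\,(2-C|\pi_3|-C\pi_4)/v\qquad\text{for }-1\le y\le0.\tag{2}$$
Initially $y=1$ and $p_3^2N^5\le\Gamma$, so $F(J_0)\le-2N+\frac23p_3N^2-\Gamma/3$. Let $F^-$ be the same function for the weights $-a_j$. Using $\cosh u\le e^{u^2/2}$,
$$\tfrac12\big(e^{F(J_0)}+e^{F^-(J_0)}\big)\le\exp\Big(-2N-\frac\Gamma3+\frac{2\Gamma}{9N}\Big).\tag{3}$$

**Lemma 2.** *If $0\le y\le3$ and $\varepsilon\le c$, then $\mathcal Le^F\le C\mu v^{-4}e^F$. There are absolute constants $\varepsilon_0,N_0>0$ such that $\mathcal Le^F\le0$ whenever $0\le y\le3$, $N\ge N_0$, $\max|b_j|\le\varepsilon_0$ and $v\ge v_0/100$.*

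*Proof.* Removing a weight $a=vu$ changes $(y,v,p_3,p_4)$ into
$$\big(y-vu,\ v(1-vu^2),\ v^2(\pi_3-vu^3),\ v^3(\pi_4-vu^4)\big).$$
The increment of $F$ is a smooth function of $(u,v,y,\pi_3,\pi_4,\omega)$ on a compact set that includes $v=0$. It equals $\sum_{i=1}^4k_iu^i+O(|u|^5)$, where
$$\begin{aligned}
k_1&=2-\pi_3(f_1'+\tfrac23v)-\pi_4f_2'-\pi_3^2f_3',\\
k_2&=-2y+\pi_3\big(3f_1+\tfrac43v(y-1)\big)+4\pi_4f_2+5\pi_3^2f_3-\omega+O(v\pi_4),\\
k_3&=-f_1+v(2-\tfrac23y)-2\pi_3f_3+O(v|\pi_3|+v\pi_4),\\
k_4&=-f_2+O(v).
\end{aligned}$$
The sums $v\sum_Ju^i$ for $i=1,\dots,4$ are $y-1$, $1$, $\pi_3$ and $\pi_4$. Hence
$$\begin{aligned}
ve^{-F}\mathcal Le^F={}&k_1(y-1)+k_2+\tfrac12k_1^2+\pi_3\big(k_3+k_1k_2+\tfrac16k_1^3\big)\\
&+\pi_4\big(k_4+k_1k_3+\tfrac12k_2^2+\tfrac12k_1^2k_2+\tfrac1{24}k_1^4\big)+O(\varepsilon\pi_4).
\end{aligned}$$
The constant term is zero. The coefficients of $\pi_3$, $v\pi_3$, $\pi_4$ and $\pi_3^2$ are, in this order,
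$$\begin{gathered}
-(1+y)f_1'+2f_1-4y+\tfrac43,\qquad -\tfrac23(1+y)+\tfrac43(y-1)+2-\tfrac23y,\\
-(1+y)f_2'+3f_2-2f_1+2y^2-4y+\tfrac23,\\
-(1+y)f_3'+3f_3+\tfrac12(f_1')^2+2(y-1)f_1'+6f_1 .
\end{gathered}$$
All four vanish identically. What remains is
$$ve^{-F}\mathcal Le^F=-\omega(1+O(\varepsilon))+O((\varepsilon+v)\pi_4).$$
Both claims follow from $\pi_4\le\mu/v^3=9\omega(v_0/v)^5$. ∎

**Lemma 3.** *For arbitrary real weights and $N$ above an absolute constant,*
$$\mathsf P(\sup\xi\ge1)\le e^{-2N}(1-c\min\{1,\Gamma\})+Ce^{-3N}.$$

*Proof. Small weights.* Let $\max|b_j|<\varepsilon_0$, decreasing $\varepsilon_0$ if necessary, and first let $\sum a_j=0$. Stop when $y\le0$, $y>3$ or $v<v_0/100$. By Lemma 2 and (2), the probability of stopping with $y\le0$ is at most $e^{F(J_0)}$. By Lemma 1(a), $y$ exceeds $3$ with probability at most $Ce^{-8N}$.

A crossing after $v$ has fallen below $v_0/100$ requires either $\sum a_j^21\{U_j>0.98\}<v_0/100$ or $\sup_{t\ge0.98}\xi(t)\ge1$. Each has probability at most $e^{-3N}$. For the first, use Hoeffding's inequality and $\mu\le\varepsilon_0^2v_0^3$. For the second, use Lemma 1(b).

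The crossing probability is the same for the weights $-a_j$. Averaging the two bounds and using (3),
$$\mathsf P(\sup\xi\ge1)\le e^{-2N-\Gamma/4}+Ce^{-3N}.\tag{4}$$
If $\sum a_j\ne0$, append $m$ weights equal to $-\sum a_j/m$. Their contribution to $\xi$ tends to zero uniformly as $m\to\infty$, by the Glivenko–Cantelli theorem. Applying (4) at levels increasing to $1$ shows that it holds in this case too.

*Large weights.* Let $G=\{j:|b_j|>\varepsilon_0/2\}$ be nonempty. It suffices to prove the bound $(1-c)e^{-2N}$. Lemma 1(a) gives this when $\tilde\Gamma$ exceeds a constant. Otherwise $|G|$ and $\max|b_j|$ are bounded by absolute constants.

Put $u=N^{-1/4}$. By Lemma 1(a), the times $|t-\frac12|\ge u$ contribute $o(e^{-2N})$. At the other times, the contribution of $G$ to $N\xi(t)$ is at most the bounded variable
$$Z=\sum_Gb_j\big(1\{U_j\le\tfrac12\}-\tfrac12\big)+\sum_G|b_j|\big(u+1\{|U_j-\tfrac12|\le u\}\big).$$
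Condition on $Z$ and apply (4) to the remaining weights. The role of $N$ is now played by
$$\frac{(N-Z)^2}{N-\sum_Gb_j^2}=N-2Z+\sum_Gb_j^2+O(1/N).$$
Taking expectations gives, uniformly,
$$e^{2N}\,\mathsf P(\sup\xi\ge1)\le\prod_G\cosh(2b_j)e^{-2b_j^2}+o(1)\le\cosh(\varepsilon_0)e^{-\varepsilon_0^2/2}+o(1).$$
The last constant is less than one. ∎

### A.2. The overlap between directions

Summing Lemma 3 over $\Theta$ counts some paths more than once. This overlap is exponentially small, but $\Gamma$ can be much smaller still. We must therefore subtract it with an error proportional to $\mu$.

Let $K=\{z:\|z\|_\Theta<1\}$, and let $h(z,V)$ be the probability that $(1-t)z+V^{1/2}B(t)$ leaves $K$. Put
$$y_\theta=1-\theta'z,\qquad v_\theta=\theta'V\theta,\qquad h_\theta=e^{-2y_\theta/v_\theta},\qquad w_\theta=w(y_\theta,v_\theta).$$
For $z\in\bar K$, $h_\theta$ is the probability of reaching the hyperplane $y_\theta=0$. The overlap is $R=\sum_\theta h_\theta-h$.

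A dot denotes the inner product of tensors, and $\nabla$ acts on $z$. Define
$$\mathcal L_0f=-z\cdot\nabla f+V\cdot(\tfrac12\nabla^2f-\partial_Vf),\qquad\mathcal L_1f=\tfrac16\nabla^3f-\nabla\otimes\partial_Vf .$$
Up to a time change, $\mathcal L_0$ generates the bridge together with its remaining covariance $(1-t)V$. It annihilates $h$, $h_\theta$, $R$ and the functions
$$e_b(z,V)=\exp(b'V^{-1}z-b'V^{-1}b/2),\qquad b\in\mathbb R^d .$$
From now on $v=\operatorname{tr}V/d\le\bar v$ and $Q=V/v$. We restrict to $\|Q-I\|\le2\delta_0$ for a sufficiently small constant $\delta_0$. In the coordinates $(z,v,Q)$, the operator $\mathcal L_0$ is parabolic in $(z,v)$ and has $Q$ as a parameter.

**An envelope.** For distinct $\theta,\vartheta\in\Theta$ and $z\in\bar K$ we have $\theta'z+\vartheta'z<|z|+1$. Indeed, equality would force $z=|z|\theta$, $|z|\le1$ and $\vartheta'z=1$, which is impossible. Also $\max_{|b|=2}(b'z-|b|^2/2)=2|z|-2$. By compactness there are $\delta\in(0,1/20)$ and a finite sum $\mathcal E_0$ of functions $e_b$ with $|b|=2$ such that
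$$h_\theta h_\vartheta\le e^{-4\delta/v}\mathcal E_0\qquad(z\in\bar K,\ \theta\ne\vartheta).\tag{5}$$
On $\partial K$, $R$ equals $R_0=\sum_\theta h_\theta-1+\prod_\theta(1-h_\theta)$. This is a signed sum of products of at least two distinct $h_\theta$. By the strong Markov property, $R$ is the expected value of $R_0$ at the exit, counted as zero if there is no exit. Optional stopping gives
$$0\le R\le Ce^{-4\delta/v}\mathcal E_0,\qquad R(0,v_0I)\le Ce^{-(2+4\delta)N}.\tag{6}$$

**A barrier at the edges.** For each nonparallel pair $e=\{\theta,\vartheta\}$, let $r_e$ be the distance to $\{y_\theta=y_\vartheta=0\}$. The set $K$ lies in a wedge around this subspace with opening less than $\pi$. Let $\phi_e$ be the angle measured from its bisector. Choose $\gamma\in(1,2)$ such that every $\cos(\gamma\phi_e)$ is bounded below by a positive constant on a slightly larger wedge. Put
$$\eta=(\gamma-1)/3,\qquad r=\min\{v,\min_er_e\},$$
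with $r=v$ if $d=1$.

For a small constant $c_1$, the ball of radius $c_1r$ about $z\in\bar K$ meets at most one hyperplane $y_\theta=0$. If $r<v$, two such hyperplanes are within distance $r$. So (5) and $h\ge h_\theta$ give
$$e^{-4\delta/v}\mathcal E_0\ge c,\qquad0\le1-h\le Cr/v\qquad(r<v).\tag{7}$$

Let $\chi\ge0$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\mathcal E$ be any positive combination of functions $e_b$ with $|b|\le2$. For $s\in\{\eta,1+\eta,1+2\eta\}$ and $\lambda\in[\delta,4\delta]$ define
$$\Phi=e^{-\lambda/v}\mathcal E\varphi,\qquad\varphi=C_0+\sum_e\chi(r_e/v)(r_e/v)^{-s}\cos(\gamma\phi_e).$$
For large $C_0$,
$$\Phi\asymp(r/v)^{-s}e^{-\lambda/v}\mathcal E,\qquad|\nabla^k\partial_V^j\Phi|\le Cr^{-k-2j}\Phi,\qquad\mathcal L_0\Phi\le-cvr^{-2}\Phi.\tag{8}$$
The first two statements are immediate. They persist, with comparable $\Phi$, when $z$ moves by at most $c_1r$ and $V$ by at most $c_1^2r^2$. For the third, note that
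$$\frac{\mathcal L_0(e^{-\lambda/v}e_b\varphi)}{e^{-\lambda/v}e_b}=-\frac\lambda v\varphi+(b-z)\cdot\nabla\varphi+\frac v2Q\cdot\nabla^2\varphi-v\partial_v\varphi .$$
The Laplacian of $r_e^{-s}\cos(\gamma\phi_e)$ is $(s^2-\gamma^2)r_e^{-s-2}\cos(\gamma\phi_e)$. So an edge with $r_e\le cv$ contributes at most $-cvr_e^{-2}(r_e/v)^{-s}$. Every other edge contributes at most $C/v$, which is absorbed by $-\lambda C_0/v$.

**Lemma 4.** *There is a tensor-valued function $W$, odd in $z$ and smooth for $z\in\bar K$ with $r>0$, such that*
$$\mathcal L_0W-W+\mathcal L_1R=0,\qquad W=\sum_\theta h_\theta w_\theta\theta^{\otimes3}\ \text{ on }\partial K .$$
*With $H_0=e^{-3\delta/v}\mathcal E_0$, for each fixed $k$ and $j$,*
$$|\nabla^k\partial_V^jR|\le Cr^{1-k-2j}H_0\quad(k+j\ge1),\qquad|\nabla^k\partial_V^jW|\le Cr^{-\eta-k-2j}H_0.\tag{9}$$

*Proof.* Let $\mathcal C_s$ be the class of smooth $f$ with
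$$|\nabla^k\partial_v^j\partial_Q^if|\le C_{k,j,i,\lambda}\,r^{-s-k-2j}e^{-\lambda/v}\mathcal E_0\qquad\text{for all }k,j,i\text{ and all }\lambda<4\delta .$$
Let $\mathcal C_s^0$ be the class in which only $i=0$ is required, uniformly in $Q$. Multiplication by any power of $v$ preserves both classes.

Let $s\in\{\eta,1+\eta\}$ and $m\in\{0,1\}$. We claim that for $g\in\mathcal C_{s+2}^0$ the problem
$$(\mathcal L_0-m)f=g,\qquad f=0\ \text{ on }\partial K\cap\{r>0\}$$
has a unique solution in $\mathcal C_s^0$, and that $f\in\mathcal C_s$ if $g\in\mathcal C_{s+2}$.

By (8), the Feynman–Kac integral for $f$ converges and is bounded by a multiple of $\Phi$. For the derivatives we use the interior and flat-boundary Schauder estimates (Lieberman, 1996, Chapter IV). For a uniformly parabolic equation with smooth coefficients and zero boundary values, these bound each derivative on a smaller cylinder by the supremum of the solution and finitely many derivatives of the source on a larger one.

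Apply them on the cylinders $|\tilde z-z|\le c_1r$, $v-c_1^2r^2\le\tilde v\le v$. Each meets at most one facet, and the envelope varies on it by a bounded factor. Since $r\le v$, division by $v$ and rescaling give coefficients with bounded derivatives. Hence $f\in\mathcal C_s^0$.

The difference of two solutions obeying the size bound for $s=1+\eta$ is $O(r^\eta)$ times the barrier with exponent $1+2\eta$. Both the edges and $v=0$ correspond to $r=0$. So the maximum principle gives uniqueness.

For the dependence on $Q$, the difference $f_Q-f_{\tilde Q}$ solves the problem at $Q$ with source
$$g_Q-g_{\tilde Q}-\tfrac v2(Q-\tilde Q)\cdot\nabla^2f_{\tilde Q}.$$
This source is $O(\|Q-\tilde Q\|)$ in every seminorm of $\mathcal C_{s+2}^0$. Thus $f$ is Lipschitz in $Q$ in every seminorm of $\mathcal C_s^0$. The same equation then shows that the difference quotients converge. Their limit solves a problem of the same type, and iteration proves the claim.

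By (5), all derivatives of $R_0$ lie in $\mathcal C_0$. By (6) and uniqueness, $R-R_0$ is the solution with $m=0$ and source $-\mathcal L_0R_0$. Hence $R\in\mathcal C_\eta$.

If $r<v$, the Schauder estimates for $1-h$ and (7) give the better bound
$$|\nabla^k\partial_v^jR|\le Cr^{1-k-2j}e^{-\lambda/v}\mathcal E_0\qquad(k+j\ge1,\ \lambda<4\delta).$$
If $r=v$, this bound holds because powers of $v$ are absorbed. The derivative $\partial_V$ is a combination of $\partial_v$ and $v^{-1}\partial_Q$. This proves (9) for $R$ and shows that $\mathcal L_1R\in\mathcal C_{2+\eta}^0\cap\mathcal C_{3+\eta}$.

Finally put
$$W_0=\sum_\theta h_\theta w_\theta\theta^{\otimes3}\Big(1-\prod_{\vartheta\ne\theta}(1-h_\vartheta)\Big).$$
It has the required boundary values, because $w_\theta=0$ when $y_\theta=0$. All its derivatives lie in $\mathcal C_0$. Solving for $W-W_0$ with $m=1$ gives $W\in\mathcal C_\eta^0\cap\mathcal C_{1+\eta}$, which implies (9). Since $\mathcal L_1R$ and $W_0$ are odd in $z$, so is $W$. ∎

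### A.3. Very small weights

Throughout this subsection, $\mu\le\min\{\mu_0,e^{-\delta N}\}$. The small constant $\mu_0$ is chosen after all other constants. For a state $J$ put
$$z=-\sum_Ja_j,\qquad V=\sum_Ja_ja_j',\qquad\kappa=\sum_Ja_j^{\otimes3}.$$
Then $z$ is the current partial sum, and $|\kappa|\le\sum_J|a_j|^3\le\sqrt{d\mu v}$. Drawing $a$ changes $(z,V,\kappa)$ into $(z+a,V-aa',\kappa-a^{\otimes3})$. The corresponding quadratic Taylor polynomial satisfies
$$\mathcal T_af=f+a\cdot\nabla f+aa'\cdot(\tfrac12\nabla^2f-\partial_Vf),\qquad\sum_{j\in J}(\mathcal T_{a_j}f-f)=\mathcal L_0f.\tag{10}$$

Put $v_*=c_*/\log(1/\mu)$ and $\sigma=C_1\sqrt\mu/v$. Here $c_*$ is small in terms of $\delta$, so that in particular $v_*\le v_0/4$, and $C_1$ is large. We use the following terms.

- A state is *regular* if $z\in K$, $r\ge\sigma$, $v\ge v_*$ and $\|Q-I\|\le\delta_0$.
- A step $a$ from a regular state is *small* if $|a|\le c_1r$.
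- A step is an *alarm* if it is not small, or if the new state has $z\notin K$ or $r<\sigma$.

Let $\tau$ be the first step that is an alarm or leads to a nonregular state.

For $v\ge v_*$ we have $\max|a_j|\le\mu^{1/4}\le\mu_0^{1/8}e^{-c_*/(8v)}$. Thus all steps and $\sigma$ are negligible compared with any fixed power of $v$. In particular $J_0$ is regular.

From now on we take
$$\mathcal E=\mathcal E_0+e^{-3N}\sum_\theta e_\theta,\qquad H=e^{-3\delta/v}\mathcal E,$$
and $\Phi$ with $s=1+\eta$ and $\lambda=\delta$. Then $\Phi(J_0)\le Ce^{-2N}$, and for each fixed $m$,
$$v^{-m}r^{-1-\eta}H\le Cv\Phi.\tag{11}$$
Write $\langle f\rangle=\mathsf E\sum_{k<\tau}f(J_k)/|J_k|$.

**Lemma 5.** *For every $\theta\in\Theta$ and $\ell>0$,*
$$\langle vr^{-2}\Phi\rangle+\mathsf E[\Phi(J_{\tau-1});\text{ step }\tau\text{ is small}]\le Ce^{-2N},$$
$$\big\langle v\Phi\,1\{\sigma\le\ell,\ y_\theta\le\ell\}\big\rangle\le C\ell^2e^{-2N}.$$

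*Proof.* We begin with the second bound. Put $q=y_\theta+\ell$, $D=r^{-2}+\ell q^{-3}$ and
$$\Psi=\Phi\,g(y_\theta),\qquad g(y)=C_2-\frac{\ell}{\ell+\max(y,-\ell/2)},\qquad C_2\ge3 .$$
By (8) and Young's inequality, for large $C_2$,
$$\mathcal L_0\Psi\le v\Phi\Big(-\frac{c(C_2-1)}{r^2}-\frac{c\ell}{q^3}+\frac{C\ell}{rq^2}\Big)\le-cv\Phi D .$$
For $y\ge0$ and all real $u$,
$$g(y+u)\le g(y)+g'(y)u+\tfrac12g''(y)u^2+C|u|^3\ell q^{-4}.$$
This is Taylor's formula if $|u|\le q/2$. Otherwise it follows from $g(y+u)-g(y)\le\ell/q$.

Consider a regular state with $\sigma\le\ell$, so that $r,q\ge\sigma$. After a small step, give $\Psi$ the value of its formula, which is positive even outside $K$. Multiplying the last inequality by the Taylor expansion of $\Phi$ gives
$$\Psi_{\rm new}\le\mathcal T_a\Psi+C\Phi D|a|^3/\sigma.\tag{12}$$
After any other step, give $\Psi$ the value $0$. Then (12) still holds, since $|\mathcal T_a\Psi|\le C\Phi D|a|^2$ and $|a|\ge c_1\sigma$.

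We have $\sum_J|a_j|^3/\sigma\le\sqrt d\,v^{3/2}/C_1$. For large $C_1$, (10) and (12) therefore give $\mathcal L\Psi\le-cv\Phi D$. Sum up to $\tau$ or the first time that $\sigma>\ell$, whichever comes first. Since $\sigma$ is nondecreasing and $D\ge1/(8\ell^2)$ for $y_\theta\le\ell$, the second bound follows.

The first bound follows in the same way with $g=1$ and $D=r^{-2}$. After a small last step, the terminal value is at least $c\Phi(J_{\tau-1})$. ∎

Let $M_\theta$ be the function $e^F$ of A.1 for the weights $\theta'a_j$.

**Lemma 6.** *Under the standing assumption on $\mu$,*
$$\mathsf P\Big(\max_k\|S_k\|_\Theta\ge1\Big)\le\sum_\theta M_\theta(J_0)-R(0,v_0I)+C\mu e^{-2N}.$$

*Proof.* Put $h_\theta^\kappa=h_\theta(1+w_\theta\,\kappa\cdot\theta^{\otimes3})$ and $R^\kappa=R+\kappa\cdot W$. At regular states and their successors,
$$M_\theta=h_\theta^\kappa+O(\mu v^{-C}h_\theta).\tag{13}$$
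By Lemma 4, $\sum_\theta h_\theta^\kappa-R^\kappa=1$ on the facets.

Define $Z=\sum_\theta M_\theta-R^\kappa$, except that $Z=1$ after an alarm. Since $W$ is odd, $Z_0=\sum_\theta M_\theta(J_0)-R(0,v_0I)$. We bound the drift of $Z$.

*The terms $M_\theta$.* By Lemma 2, $\mathcal LM_\theta\le0$ at a regular state unless $v<v_0/50$ or $N<N_0$. On $\bar K$ we have $h_\theta\le e^{-0.4/v}e_\theta$. In both exceptional cases this gives $h_\theta\le CH$. By Lemma 2 and (11), at every regular state,
$$\mathcal LM_\theta\le C\mu vr^{-2}\Phi.\tag{14}$$

*The overlap.* Put
$$\Pi(a)=\mathcal T_aR+\kappa\cdot\mathcal T_aW+a^{\otimes3}\cdot(\mathcal L_1R-W).$$
By (10) and Lemma 4,
$$\sum_{j\in J}(\Pi(a_j)-R^\kappa)=0.\tag{15}$$
We claim that every step $a$ from a regular state satisfies $Z_{\rm new}\le\sum_\theta M_{\theta,\rm new}-\Pi(a)+Cv\Phi\,\epsilon(a)$, where
$$\epsilon(a)=\frac{|a|^4+\sqrt\mu|a|^3}{r^2}+\mu1\{a\text{ is a small alarm}\}+|a|^2\sum_\theta1\{\sigma\le|a|,\ y_\theta\le|a|\}.\tag{16}$$

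*Case 1: no alarm.* Expand along $(z+ta,V-t^2aa')$, $0\le t\le1$. Take $R$ to third order and $W$ to second order. By (9),
$$|R^\kappa_{\rm new}-\Pi(a)|\le C(|a|^4+\sqrt\mu|a|^3)r^{-3-\eta}H .$$
Now use (11).

*Case 2: the step is not small, or the new state has $r<\sigma$.* Then $r<v$, so (7) applies and $H\ge c$. We have
$$\sum_\theta M_{\theta,\rm new}=\sum_\theta h_\theta+O\big(v^{-C}(|a|+\sqrt\mu)\big),\qquad \sum_\theta h_\theta-R=1-O(r/v).$$
Together with (9) and $\sqrt\mu\le Cr$, this gives
$$\Big|\sum_\theta M_{\theta,\rm new}-\Pi(a)-1\Big|\le Cv^{-C}Hr^{1-\eta}(1+|a|/r)^3 .$$
If the step is not small, the first term of (16) covers this error. If it is small, then $r\le C\sigma$, so $r^2\le C\mu/v^2$ and the second term covers it.

*Case 3: a small step leaves $K$.* It crosses a single facet $y_\theta=0$, at a point $z_0$, with overshoot $u\in[0,|a|]$. Here $h_\theta\ge c$. By (5), the other $h_\vartheta$ and their derivatives are $O(v^mH)$ for every fixed $m$.

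Freeze $V$ and $\kappa$, and put $G=\sum_{\vartheta\ne\theta}h_\vartheta^\kappa-R^\kappa$. This function vanishes on the facet, and $|\nabla^2G|\le Cr^{-1-\eta}H$ between $z$ and $z_0$. Let $\partial_\theta$ be the outward normal derivative. By (9) and (13), up to errors $O((\mu+|a|^2)r^{-1-\eta}H)$,
$$\sum_{\vartheta\ne\theta}M_{\vartheta,\rm new}-\Pi(a)=G(z)+a\cdot\nabla G(z)=u\,\partial_\theta G(z_0)=u\,\partial_\theta(h-h_\theta)(z_0).$$
Since $h\le1$ with equality on the facet, $\partial_\theta h(z_0)\ge0$. Combining this with (9),
$$\partial_\theta(h-h_\theta)(z_0)\ge-\min\{2/v_\theta,\ CH\}.$$
On the other hand, (2) gives
$$M_{\theta,\rm new}\ge1+u\big(2/v_\theta-C\sqrt\mu\,v^{-C}\big).$$
If $H$ is below a small constant, the two terms proportional to $u$ have a nonnegative sum. Otherwise their sum is at least $-C|a|\sqrt\mu\,v^{-C}H$.

By (11), the total error is at most $Cv\Phi(\mu+|a|^2)$. If $|a|\ge\sigma$, the last two terms of (16) cover it. If $|a|<\sigma$, use $|a|^2\le C\mu/v^2$ before applying (11). This proves the claim.

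*Summation.* Combine (14)–(16), and apply Lemma 5, using $\ell=|a_j|$ for each nonzero $a_j$. We obtain
$$\mathsf EZ_\tau\le Z_0+Ce^{-2N}\Big(\mu+\sum_j|a_j|^2\,|a_j|^2\Big)\le Z_0+C\mu e^{-2N}.\tag{17}$$

*Stopping without an alarm.* Let $V(t)=\sum_ja_ja_j'1\{U_j>t\}$ and
$$\mathcal B=\Big\{\sup_t\|V(t)-(1-t)v_0I\|>\delta_0v_*/4\Big\}.$$
Lemma 1(a), rescaled and applied to each entry, gives $\mathsf P(\mathcal B)\le C\exp(-cv_*^2/\mu)$. This is smaller than any fixed power of $\mu$.

Outside $\mathcal B$, stopping without an alarm means that $v<v_*$, and this can only happen at a time $t\ge1-2v_*/v_0$. By Lemma 1(b), the walk leaves $K$ that late with probability at most $Ce^{-1/(32v_*)}$. For small $c_*$ this is at most $C\mu e^{-3N}$, because $\mu\le e^{-\delta N}$. Hence
$$\mathsf P(\text{the walk leaves }K)\le\mathsf P(\text{step }\tau\text{ is an alarm})+C\mu e^{-3N}.$$

If step $\tau$ is not an alarm, it is small, and $Z_\tau\ge-CH(J_{\tau-1})$ by (6) and (9). Outside $\mathcal B$ we then have $v\le2v_*$ at $J_{\tau-1}$, so $H\le Ce^{-\delta/v_*}\Phi\le C\mu\Phi$. On $\mathcal B$ we use $H\le Ce^{C/v_*}=C\mu^{-C/c_*}$. By Lemma 5,
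$$\mathsf EZ_\tau\ge\mathsf P(\text{step }\tau\text{ is an alarm})-C\mu e^{-2N}.$$
Together with (17), this proves the lemma. ∎

### A.4. Proofs of the theorems

*Proof of Theorem 1.* Write $P$ for the permutation probability. The Brownian probability is
$$P_B=h(0,v_0I)=|\Theta|e^{-2N}-R(0,v_0I).$$
Put $\Gamma_\theta=N^4\sum_j(\theta'a_j)^4$. Since $\Theta$ spans $\mathbb R^d$, we have $\sum_\theta\Gamma_\theta\ge c\Gamma$.

(a) Take $\bar v=1$ and $N$ large. If $\Gamma\ge e^{-\delta N}$, sum Lemma 3 over $\Theta$ and use (6):
$$P\le P_B-c\min\{1,\Gamma\}e^{-2N}+Ce^{-(2+4\delta)N}.$$
If $\Gamma<e^{-\delta N}$, Lemma 6 applies. Pairing $\theta$ with $-\theta$ in (3) gives
$$P\le P_B-c\Gamma e^{-2N}+C\Gamma N^{-4}e^{-2N}.$$
In both cases the last term is at most half of the subtracted one for large $N$. Since $P_B\le|\Theta|e^{-2N}$, (a) follows.

(b) By (a), we may assume $x_1\le x\le x_0$, so that $\mu\asymp\Lambda$. Take $\bar v=\max\{1,x_1^{-2}\}$. If $\mu$ is above a small constant, the claim is trivial. Otherwise Lemma 6 applies, and (3) gives $\sum_\theta M_\theta(J_0)\le|\Theta|e^{-2N}+C\mu$. ∎

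*Proof of Theorem 2.* Permuting the sample by an independent uniform permutation does not change its law. It permutes the vectors $a_t=\hat M^{-1/2}\hat\psi_t$, which satisfy Assumption 1 with $\Lambda=\hat K_T/T$. Apply Theorem 1 conditionally on the sample, with $x=q_\alpha/\sqrt d$, and take expectations. ∎

*Proof of Corollary 1.* The law of the $m$ blocks differs from the product of their marginal laws by at most $(m-1)\beta(g+1)$ on every event (Yu, 1994, Corollary 2.7). Under the product law, the preceding proof applies to permutations of the blocks. ∎

*Proof of Theorem 3.* We may assume zero means and unit variances. Let $Y_t$ collect the centered monomials of degree one and two in $\mathbf X_t$. Since $\mathsf E|Y_t|^{4/3}<\infty$, the Marcinkiewicz–Zygmund laws give, almost surely,
$$\Big|\sum_{t\le k}Y_t\Big|=o(k^{3/4}),\qquad\sum_{t\le T}|Y_t|^2=o(T^{3/2}).\tag{18}$$

*Linearization.* Write $\hat\rho_k=f(\bar Y_k)$, where $\bar Y_k$ is the mean of the first $k$ vectors. The function $f$ is bounded on the attainable values and smooth near $0$, and $\psi_t=f'(0)Y_t$. Hence, for all attainable $y$,
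$$|f(y)-f(0)-f'(0)y|\le C|y|^2.\tag{19}$$
By (18), uniformly in $k\le T$,
$$k(\hat\rho_k-\hat\rho_T)=\sum_{t\le k}(\psi_t-\bar\psi)+o(\sqrt T).\tag{20}$$
Put $M=\sum_t(\psi_t-\bar\psi)(\psi_t-\bar\psi)'$. Truncation and the strong law show that its smallest eigenvalue is eventually at least $cT$.

Given the unordered sample, the vectors $a_t=M^{-1/2}(\psi_t-\bar\psi)$ are in uniform random order and satisfy Assumption 1. By Theorem 1, $\tilde L_T=\max_k\|\sum_{t\le k}a_t\|_1=O_p(1)$.

*The bootstrap remainder.* Let $m=\lfloor T/l\rfloor$, and let $\Sigma^*$ be the sum of the $Y_t$ over a random block. By (18), every block sum is $o(T^{3/4})$. Summation by parts gives $\mathsf E^*\bar Y^*=o(T^{-1/4})$. Given the unordered sample, $m\mathsf E^*|\Sigma^*|^2$ has mean at most $\sum|Y_t|^2+lT|\bar Y_T|^2=o(T^{3/2})$. Therefore
$$\mathsf E^*|\bar Y^*|^4\le C|\mathsf E^*\bar Y^*|^4+CT^{-4}\big((m\mathsf E^*|\Sigma^*|^2)^2+m\mathsf E^*|\Sigma^*|^4\big)=o_p(1/T).$$
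Let $\zeta^*$ be the sum of the $a_t$ over a random block. By (19), $TM^{-1/2}(\hat\rho^*-f(0))$ equals $T/(ml)$ times a sum of $m$ independent copies of $\zeta^*$, plus a remainder with bootstrap second moment $o_p(1)$.

*The bootstrap covariance.* We have $m\mathsf E^*\zeta^*\zeta^{*\prime}=\sum_{s,t}w_{st}a_sa_t'$. The deterministic weights $w_{st}$ are bounded and vanish for $|s-t|\ge l$. Except for $O(l)$ indices, $w_{tt}=ml/(T-l+1)\to1$. Since $|a_t|^2$ has conditional mean $d/T$, the diagonal part tends to $I$ in probability.

Let $c_t$ be the projection of $a_t$ on a fixed unit vector. From $\sum c_t=0$ and $\sum c_t^2=1$ we obtain, under the permutation law,
$$\mathsf Ec_1^2c_2^2=O(T^{-2}),\qquad\mathsf Ec_1^2c_2c_3=O(T^{-3}),\qquad\mathsf Ec_1c_2c_3c_4=O(T^{-4}).$$
These patterns occur $O(Tl)$, $O(Tl^2)$ and $O(T^2l^2)$ times in the square of the off-diagonal part. Its second moment is thus $O(l/T)$.

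Since $\sum a_t=0$, the mean $\mathsf E^*\zeta^*$ is a combination of $O(l)$ vectors $a_t$ with coefficients $O(l/T)$. This gives $m|\mathsf E^*\zeta^*|^2=O_p(l^2/T^2)$. Hence $m\operatorname{Cov}^*(\zeta^*)\to_pI$.

Because $|\zeta^*|\le2\tilde L_T$, the centered sum of $m$ copies has bootstrap fourth moment $O_p(1)$. As $n_B\to\infty$, it follows that
$$T\hat E=M^{1/2}(I+\Delta)M^{1/2},\qquad\Delta\to_p0 .$$

*The matrix root.* The matrix $M$ may be ill-conditioned, so this step needs an argument. Put $P=(T\hat E)^{1/2}$ and $Z=I-P^{-1}M^{1/2}$. Then
$$PZ+ZM^{1/2}=(P^{-1}M^{1/2}\Delta)M^{1/2}.$$
Use an eigenbasis of $P$ on the left and one of $M$ on the right. Each entry of $Z$ is then the corresponding entry of $P^{-1}M^{1/2}\Delta$ times a number in $(0,1)$. Since $\|P^{-1}M^{1/2}\|\le(1-\|\Delta\|)^{-1/2}$, we get $Z\to_p0$. With (20), $A_T=\tilde L_T+o_p(1)$.

*The score form.* Direct differentiation shows that $\hat\psi_t=f'(\bar Y_T)(Y_t-\bar Y_T)$, and $f'(\bar Y_T)-f'(0)=o(T^{-1/4})$. By (18), the differences $\hat\psi_t-(\psi_t-\bar\psi)$ have partial sums $o(\sqrt T)$ and sum of squares $o(T)$. Thus $M^{-1/2}\hat MM^{-1/2}\to I$. The same matrix argument gives $L_T=\tilde L_T+o_p(1)$.

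*The level.* Let $\Lambda_T=\sum_t|a_t|^4$. Apply Theorem 1(a) conditionally at levels increasing to $q_\alpha/\sqrt d>x_0$. This gives
$$\limsup_T\mathsf P(A_T>q_\alpha)\le\alpha\Big(1-c\liminf_T\mathsf E\min\{1,x_0^4\Lambda_T\}\Big).$$

Under a $t_\nu$-distribution, $\psi_t^{12}$ is a nonzero Gaussian quadratic form divided by an independent $\chi^2_\nu$ variable. For $\nu<4$ its square has a regularly varying tail of index $\nu/4<1$. For such i.i.d. variables, the ratio of the maximum to the sum has an almost surely positive limit in distribution (Darling, 1952). Since $\bar\psi\to0$ and
$$\Lambda_T^{1/2}\ge\max_t|a_t|^2\ge\frac{\max_t(\psi_t^{12}-\bar\psi^{12})^2}{\sum_t(\psi_t^{12}-\bar\psi^{12})^2},$$
the lower limit above is positive. ∎
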